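\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cK}{\mathcal K}
\newcommand{\bP}{\overline\Phi}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Sharp Reduction of Regression Clustering to Mean Clustering under Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially heterogeneous linear regression, each subject has its own coefficient vector $\theta_i\in\mathbb R^d$ and is observed once. Lin, Lu and Lin (2017) proposed to treat the products of covariates and residuals as data for mean clustering. We show that such data can be converted into the normal means model itself. Let the covariates $Z_i$ be standard normal and independent of the coefficients and of the other terms of the model. We construct a randomization $W_i$ of $Z_iY_i$ such that $(W_1,\dots,W_n)$ is within total variation distance $45P(\max_i|Y_i|>\tau)$ of independent $N(\theta_i,\tau^2I_d)$ vectors. This holds in every dimension, without sparsity, separation or knowledge of the error distribution.

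On a class in which the responses are bounded by $M$ with high probability, $\tau=M$ is a sharp threshold for all transformations of the data. On the same class, for covariates with i.i.d.\ bounded centered coordinates of known law, the threshold has order $M\sqrt{\log n}$ if the law has a density bounded below on an interval, and order $Mn^{1/(2K)}/\sqrt{\log n}$ if it has $K$ support points. As an application, for normal covariates, a fixed number $k\ge2$ of subgroups and $d\le n/\log^2n$, the minimax Wasserstein risk for the coefficient distribution on this class has order $M\{(d/n)^{1/4}+n^{-1/(4k-2)}\}$.

\medskip
\noindent{\it Key words:} Regression, heterogeneity, mean clustering, comparison of experiments, generalized arcsine law, minimax rate.
\end{abstract}

\section{Introduction}

Customers react differently to the same offer, and patients to the same dose. Usually each of them is seen under only one offer or one dose, so that individual effects have to be studied from a single response per subject. A standard description of this situation is the partially heterogeneous linear regression
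\begin{equation}\label{model}
Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta$ is common to all subjects and $\theta_i\in\mathbb R^d$ belongs to subject $i$. The aim is to learn the subgroup structure of $\theta_1,\dots,\theta_n$. The same aim is much better understood in the mean clustering model
\begin{equation}\label{means}
W_i\sim N(\theta_i,\tau^2I_d)\ \text{ independently},\qquad i=1,\dots,n.
\end{equation}
For \eqref{means} there are optimal estimators without separation (Heinrich and Kahn, 2018; Doss et al., 2023), an empirical Bayes theory (Jiang and Zhang, 2009), and exact tests after clustering (Gao et al., 2024).

Methods for \eqref{model} have been developed separately. They include concave pairwise fusion (Ma and Huang, 2017), estimators for random coefficients (Beran and Hall, 1992; Hoderlein et al., 2010), and methods for finite mixtures of regressions. In the last group, Chen et al.\ (2014) found the minimax rates for two components. Sedghi et al.\ (2016) and Diakonikolas and Kane (2024) used the fact that, for normal covariates, the moment tensors of the coefficients have unbiased estimators. A polynomial-time algorithm for mixtures of regressions is the subject of the recent preprint arXiv:2612.50967.

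Lin, Lu and Lin (2017) suggested a different route. The pseudo-response $Z_i(Y_i-X_i^T\beta)$ has mean $\alpha_i=E[ZZ^T]\theta_i$, so they applied a mean clustering algorithm to it. The noise in this pseudo-response, however, is not normal, and its law depends on $\theta_i$ and on the unknown errors. The theory of \eqref{means} therefore does not apply. This leaves a basic question: can the regression data be transformed into a sample from \eqref{means}, with the same $\theta_i$, and what is the smallest $\tau$ for which this is possible? In the language of Le Cam (1964), we ask for the deficiency of \eqref{model} with respect to \eqref{means}.

The closest earlier result that we know is in Appendix E.4 of Qiao et al.\ (2022). For $d=1$ and known normal errors, they discard the subjects with $|Z_i|<1$ and add noise to $Y_i/Z_i$. For $d\ge2$ there is no such division, because a response measures only one projection of $\theta_i$. Brennan and Bresler (2020) constructed reductions in the opposite direction, into sparse regression mixtures, in order to prove hardness. Lou et al.\ (2024, 2025) built reductions between statistical models by finding an exact signed kernel and then repairing it, and we follow this general strategy.

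In the present paper we answer the question for normal covariates and for two kinds of bounded covariates. Throughout, $Z_i$ is independent of the coefficients and of the other terms of \eqref{model}. The main features are as follows.
\begin{itemize}
\item For standard normal $Z_i$, one beta variable and one independent copy of $Z_i$ turn $Z_iY_i$ into an observation from \eqref{means}. The total variation error for the whole sample is at most $45P(\max_i|Y_i|>\tau)$. The dimension, the coefficients and the errors are arbitrary, and $\beta$ need not be estimated.
\item The construction is optimal. On the class \eqref{class}, where the responses are bounded by $M$ with high probability, its error tends to $0$ at $\tau=M$. The worst-case error of every transformation tends to $1$ at $\tau=(1-\varepsilon)M$.
\item The design determines the threshold. On the same class, no fixed non-normal law of unit variance for a coordinate of $Z_i$ allows $\tau=M$. For i.i.d.\ bounded centered coordinates of known law, we find the order of the threshold in every dimension, both when there is a density bounded below on an interval and when the support is finite.
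\item For normal covariates, a fixed number of subgroups and $d\le n/\log^2n$, the reduction followed by a mean clustering estimator attains the minimax rate for the subgroup coefficients and proportions on this class, with no logarithmic loss.
\end{itemize}

Section 2 describes the transformations. Section 3 states their properties and the lower bounds. All proofs are in the appendix. The paper is theoretical and contains no numerical study.

\section{Methodology}

\subsection{The baseline}

We collect everything except the heterogeneous part in the \emph{baseline} $b_i=X_i^T\beta+\epsilon_i$, so that
$$Y_i=b_i+Z_i^T\theta_i .$$
The following condition is assumed in the whole paper.
\begin{itemize}
\item[{\it C1}.] $Z_1,\dots,Z_n$ are i.i.d.\ and independent of the array $(b_i,\theta_i)_{i\le n}$. The array may be fixed, or random with any dependence.
\end{itemize}
We write $Z^{(j)}$ for the $j$-th coordinate of $Z$ and $\|\cdot\|$ for the Euclidean norm. The letter $G$ denotes a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $\bP=1-\Phi$. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$, and $\ii=\sqrt{-1}$.

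\medskip
\noindent{\bf Remark 2.1.} {\it Condition C1 holds when $Z_i$ is assigned at random. If $Z_i=m(X_i)+V_i$ with $m$ known and $V_i$ assigned at random, we use $V_i$ in place of $Z_i$ and move $m(X_i)^T\theta_i$ into the baseline. This covers a known nonzero mean. If $(X_i,Z_i)$ is centered, jointly normal and independent of the errors and coefficients, we may instead append $X_i$ to $Z_i$ and $\beta$ to $\theta_i$.}

\subsection{Normal covariates}

\begin{itemize}
\item[{\it C2}.] $Z_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite.
\end{itemize}
Fix $\tau>0$ in advance. The following steps are carried out independently for each subject.

\medskip
{\it Step 1.} If $|Y_i|\ge\tau$, put $A_i=\mathrm{sign}(Y_i)$. Otherwise put $A_i=2B_i-1$, where
$$B_i\sim\mathrm{Beta}\Big(\frac12+\frac{Y_i}{2\tau},\ \frac12-\frac{Y_i}{2\tau}\Big).$$

{\it Step 2.} Take an independent $Z_i'\sim N(0,\Sigma)$ and return
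\begin{equation}\label{W}
W_i=\tau\Big(A_iZ_i+\sqrt{1-A_i^2}\;Z_i'\Big).
\end{equation}

\noindent{\bf Remark 2.2.} {\it (1) If $|Y_i|\le\tau$, then $E[W_i\,|\,Z_i,Y_i]=Z_iY_i$. Thus $W_i$ is a pseudo-response of the kind used by Lin, Lu and Lin (2017), plus centered noise.

(2) Given $Z_i'$, the steps cost $O(d)$ operations and one beta variable. If spare covariate vectors are available to serve as $Z_i'$, then $\Sigma$ need not be known.

(3) The law of $B_i$ is a generalized arcsine law. Its special property is that $E[A_i^\ell\,|\,Y_i]$ is a polynomial of degree $\ell$ in $Y_i/\tau$ with leading coefficient $1/\ell!$. The simpler choice $A_i=Y_i/\tau$ has leading coefficient $1$, and it inflates the variance in the direction of $\theta_i$.}

\subsection{Bounded covariates}

\begin{itemize}
\item[{\it C3}.] The coordinates of $Z_i$ are i.i.d.\ with a fixed known law $F$ on $[-1,1]$ of mean zero, and either (a) $F$ is at least a positive multiple of the uniform law on some interval, or (b) $F$ has exactly $K\ge2$ support points.
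\end{itemize}
Put $q=\lceil\log n\rceil$ in case (a) and $q=K-1$ in case (b). We show in the appendix that there are a constant $D=D(F)\ge1$ and functions $p_1,\dots,p_q$ such that
\begin{equation}\label{pl}
\int z^jp_\ell(z)\,dF(z)=1\{j=\ell\}\quad(0\le j\le\ell),\qquad |p_\ell|\le D^\ell .
\end{equation}
Let $H_\ell(u)=E(u+\ii G)^\ell$ be the Hermite polynomials, $T=\sqrt{8\log n}$, and
$$g_\ell(u)=H_\ell(u)1\{|u|\le T\}-E[H_\ell(G);|G|\le T].$$
Given a scale $M$ for the responses and $\tau\ge30DTM$, we proceed as follows.

\medskip
{\it Step 1.} Put $y=Y_i/(3M)$. If $|y|\le1$, draw $\varphi\in[0,2\pi)$ from the density $(2\pi)^{-1}\mathrm{Re}\exp(ye^{\ii\varphi})$. Otherwise draw $\varphi$ uniformly.

{\it Step 2.} Draw the coordinates of $W_i/\tau$ independently, the $j$-th one from the density
\begin{equation}\label{coord}
\phi(u)\Big\{1+2\sum_{\ell=1}^q\Big(\frac{3M}\tau\Big)^\ell\cos(\ell\varphi)\,p_\ell(Z_i^{(j)})\,g_\ell(u)\Big\}.
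\end{equation}

\section{Theoretical properties}

Our main result says that the vectors \eqref{W} follow a mean clustering model with centers $\alpha_i=\Sigma\theta_i$.

\medskip
\noindent{\bf Theorem 3.1.} {\it Assume C1 and C2, and let $n,d\ge1$ and $\tau>0$. Given $(b_i,\theta_i)_{i\le n}$, let $W_i^*\sim N(\Sigma\theta_i,\tau^2\Sigma)$ independently. Then the laws of $(b_i,\theta_i,W_i)_{i\le n}$ and $(b_i,\theta_i,W_i^*)_{i\le n}$ are at total variation distance at most}
$$45\,P\Big(\max_{i\le n}|Y_i|>\tau\Big).$$

\noindent{\bf Remark 3.1.} {\it (1) Take $\Sigma=I_d$. Every error probability, level or coverage probability that holds for a procedure in model \eqref{means} also holds for that procedure applied to $W_1,\dots,W_n$, up to this additive error. The coefficients are unchanged, so any structure that they have is preserved.

(2) The theorem does not give exact recovery of all subgroup labels, and no method can. Take normal errors of fixed variance and two fixed coefficient values. Moving one subject to the other subgroup changes the law of the data by a total variation distance that is less than $1$ and does not depend on $n$. The partition therefore cannot be recovered with probability tending to $1$ under both configurations. In particular, Lemma 3.4 of Lin, Lu and Lin (2017) cannot hold as stated for an estimator computed from the data.}

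\medskip
We next ask whether a smaller $\tau$ is possible. Consider the class
\begin{equation}\label{class}
\Theta_n(M)=\big\{(b,\theta):\ |b|+\sqrt{2\log n}\,\|\theta\|\le M\big\}.
\end{equation}
For standard normal covariates, it guarantees that $\max_i|Y_i|\le M$ with probability tending to $1$. Define
\begin{equation}\label{def}
\delta_n(\tau)=\inf_{\cK}\ \sup_{(b_i,\theta_i)\in\Theta_n(M),\ i\le n}\TV\Big(\cK P_{b,\theta},\ \bigotimes_{i=1}^nN(\theta_i,\tau^2I_d)\Big).
\end{equation}
Here $P_{b,\theta}$ is the law of $(Z_i,Y_i)_{i\le n}$, and $\cK$ ranges over all Markov kernels. A kernel may use all subjects jointly and need not be efficiently computable. Since noise can always be added, $\delta_n$ is non-increasing in $\tau$. All limits below are as $n\to\infty$, and $d=d_n\ge1$ is arbitrary unless restricted.

The next lemma reduces lower bounds to a single subject.

\medskip
\noindent{\bf Lemma 3.2.} {\it Let $\Pi_1,\dots,\Pi_m$ be priors on the parameter set of one subject. Under $\Pi_j$, let $P_j$ be the law of $(Z,Y)$ and $Q_j$ the law of $\theta^{(1)}+\tau G$, with $G$ independent of $\theta$. If $\sum_j\TV(\cK P_j,Q_j)\ge\gamma$ for every Markov kernel $\cK$ from $(Z,Y)$ to $\mathbb R$, then}
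$$\delta_n(\tau)\ge1-\exp\{-n\gamma^2/(2m^2)\}.$$

\noindent{\bf Theorem 3.3.} {\it Fix $0<\varepsilon<1$.

(1) If $Z\sim N(0,I_d)$, then $\delta_n(M)\to0$ and $\delta_n((1-\varepsilon)M)\to1$. The first limit is attained by \eqref{W}.

(2) Let $Z$ have any law whose first coordinate has a fixed nondegenerate distribution function $F$ with finite variance, and put $\rho=\int_0^1F^{-1}(t)\Phi^{-1}(t)\,dt$. Then $\delta_n((1-\varepsilon)M/\rho)\to1$.}

\medskip
\noindent{\bf Remark 3.2.} {\it At $b_i=M$ and $\theta_i=0$, the raw product $Z_iY_i$ already has covariance $M^2I_d$. So normality is obtained with no increase in the worst-case variance. Moreover, if $F$ has unit variance, the Cauchy--Schwarz inequality gives $\rho\le1$, with equality only for a normal law. For every other such $F$ we have $\delta_n(M)\to1$.}

\medskip
With unbounded errors, Theorem 3.1 requires $\tau$ to grow with $n$. One might hope to avoid this when the errors are known to be normal. Let $\delta_n^{\sigma,R}(\tau)$ be defined as in \eqref{def}, but with $b_i$ i.i.d.\ $N(0,\sigma^2)$ and with the supremum taken over $\|\theta_i\|\le R$.

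\medskip
\noindent{\bf Theorem 3.4.} {\it Let $Z\sim N(0,I_d)$, fix $R>0$ and $\sigma\ge0$, and put $s^2=R^2+\sigma^2$. Then $\delta_n^{\sigma,R}(s\sqrt{2\log n})\to0$. If $d\ge4\log n$ and
$$\tau_n^2\le\frac{s^2\log n}{400\log(4es^2/R^2)},$$
then $\delta_n^{\sigma,R}(\tau_n)\to1$.}

\medskip
Thus the order $\sqrt{\log n}$ is unavoidable for $d\ge4\log n$, even with a known error law. We do not determine the exact constant in this case. For bounded covariates we return to the class \eqref{class}.

\medskip
\noindent{\bf Theorem 3.5.} {\it (1) Under C3(a), there is $C=C(F)$ such that
$$\delta_n\big(CM\sqrt{\log n}\big)\to0\qquad\text{and}\qquad\delta_n\big(\tfrac14M\sqrt{\log n}\big)\to1 .$$

(2) Under C3(b), put $\tau_n^*=Mn^{1/(2K)}/\sqrt{\log n}$. Then $\delta_n(\tau_n)\to0$ if $\tau_n/\tau_n^*\to\infty$, and $\delta_n(\tau_n)\to1$ if $\tau_n/\tau_n^*\to0$.

In both cases the upper bound is attained by the steps of Section 2.3.}

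\medskip
\noindent{\bf Remark 3.3.} {\it A normal dose, a uniform dose and a binary treatment therefore need noise levels of order $M$, $M\sqrt{\log n}$ and $Mn^{1/4}/\sqrt{\log n}$, respectively. None of these orders depends on $d$.}

\medskip
Finally we apply the reduction to subgroup analysis. Let $(b_i,\theta_i)$ be i.i.d.\ from an unknown law on $\Theta_n(M)$ whose $\theta$-marginal $\Gamma$ has at most $k$ atoms. The atoms and weights of $\Gamma$ are the subgroup coefficients and proportions. The atoms need not be separated, the weights may be arbitrarily small, and each subgroup may have its own unknown baseline law. Let $\mathcal W_1$ be the Wasserstein distance of order one.

\medskip
\noindent{\bf Corollary 3.6.} {\it Let $Z\sim N(0,I_d)$, $k\ge2$, $n\ge3$ and $1\le d\le n/\log^2n$. With the supremum over the laws just described,
$$\inf_{\widehat\Gamma}\ \sup\ E\,\mathcal W_1(\widehat\Gamma,\Gamma)\ \asymp\ M\Big\{\Big(\frac dn\Big)^{1/4}+n^{-1/(4k-2)}\Big\},$$
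where the constants depend only on $k$. The rate is attained by applying the estimator of Doss et al.\ (2023) to \eqref{W} with $\tau=2M$.}

\medskip
\noindent{\bf Remark 3.4.} {\it For this problem, passing to mean clustering costs only a constant factor in minimax risk. The two models are nevertheless not claimed to be equivalent. A single $W_i$ says little about $\theta_i$, and the reduction does not exploit errors that are much smaller than the coefficients. It is intended for procedures that pool the subjects.}

\section*{References}
\begin{description}\itemsep0pt
\item Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. {\it Ann. Statist.}, {\bf 20}, 1970--1984.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
\item Chen, Y., Yi, X. and Caramanis, C. (2014). A convex formulation for mixed regression with two components: minimax optimal rates. {\it Conference on Learning Theory}.
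\item Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. {\it Ann. Statist.}, {\bf 51}, 62--95.
\item Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. {\it J. Amer. Statist. Assoc.}, {\bf 119}, 332--342.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\it Ann. Statist.}, {\bf 46}, 2844--2870.
\item Hoderlein, S., Klemel\"a, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. {\it Econometric Theory}, {\bf 26}, 804--837.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.}, {\bf 37}, 1647--1684.
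\item {\it Learning mixtures of linear regressions in polynomial time}. Preprint, arXiv:2612.50967.
\item Le Cam, L. (1964). Sufficiency and approximate sufficiency. {\it Ann. Math. Statist.}, {\bf 35}, 1419--1455.
\item Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it J. Amer. Statist. Assoc.}, {\bf 112}, 410--423.
\item Qiao, M., Guruganesh, G., Rawat, A. S., Dubey, A. and Zaheer, M. (2022). A Fourier approach to mixture learning. arXiv:2210.02415.
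\item Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. {\it Artificial Intelligence and Statistics}.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.
\item Tyagi, H. and Watanabe, S. (2020). Strong converse using change of measure arguments. {\it IEEE Trans. Inform. Theory}, {\bf 66}, 689--703.
\end{description}

\section{Appendix: Proofs}

\noindent{\it Proof of Theorem 3.1.} We first prove that, for one subject with fixed $(b,\theta)$,
\begin{equation}\label{one}
\TV\big(\text{law of }W,\ N(\Sigma\theta,\tau^2\Sigma)\big)\le44\,P(|Y|>\tau).
\end{equation}

{\it Reduction to one dimension.} After a linear change of variables we may assume that $\Sigma=I_d$, $\tau=1$ and $\theta=(r,0,\dots,0)^T$ with $r\ge0$. Given $(Z^{(1)},Z'^{(1)},A)$, the last $d-1$ coordinates of $W$ are independent standard normal variables. Hence we may assume $d=1$ and $Y=b+rZ$.

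If $r=0$, then $A$ is independent of $(Z,Z')$ and $W$ is exactly standard normal. Let $r>0$ and put $t=(1-|b|)/r$. Then $P(|Y|>1)\ge\bP(t)$. Since $\bP(2)>1/44$, we may assume $t>2$. In this case $rt\le1$ and $r<1/2$.

{\it An exact identity.} For $|y|<1$, a change of variables in the beta density shows that $\mathrm{artanh}(A)$ has, given $Y=y$, the density
$$\kappa(x,y)=\frac{\cos(\pi y/2)\,e^{xy}}{\pi\cosh x}=\frac{e^{\xi_+y}+e^{\xi_-y}}{2\pi\cosh x},\qquad\xi_\pm=x\pm\frac{\ii\pi}2,\quad x\in\mathbb R .$$
We use this formula to define $\kappa$ for all real $y$. Put $U_x=Z\tanh x+Z'\sech x$, which is standard normal for each fixed $x$. We claim that
\begin{equation}\label{exact}
\int_{\mathbb R}E[\kappa(x,Y)\,|\,U_x=u]\,dx=e^{ru-r^2/2}\qquad(|u|<t).
\end{equation}
Given $U_x=u$, the response is $N(b+ru\tanh x,\ r^2\sech^2x)$. Since $\coth\xi_\pm=\tanh x$ and $\sinh\xi_\pm=\pm\ii\cosh x$, we have $E[e^{\xi_\pm Y}|U_x=u]=f(\xi_\pm)$, where
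$$f(\xi)=\exp\Big(b\xi+ru\,\xi\coth\xi-\frac{r^2\xi^2}{2\sinh^2\xi}\Big).$$
The function $f$ is holomorphic for $|\mathrm{Im}\,\xi|<\pi$, and $f(0)=e^{ru-r^2/2}$. The left side of \eqref{exact} equals
$$\frac1{2\pi}\int_{\mathbb R}\frac{f(\xi_+)+f(\xi_-)}{\cosh x}\,dx=\frac1{2\pi\ii}\oint\frac{f(\xi)}{\sinh\xi}\,d\xi,$$
where the contour is the positively oriented boundary of the strip $|\mathrm{Im}\,\xi|\le\pi/2$. In this strip, the integrand is $O(\exp\{-(1-|b|-r|u|)|\mathrm{Re}\,\xi|\})$ at infinity, and $|b|+r|u|<1$. Its only pole is at $0$, with residue $f(0)$. This proves \eqref{exact}.

Define
$$\mathcal E=\int_{\mathbb R}E\big[|\kappa(x,Y)|;\ |Y|\ge1,\ |U_x|<t\big]dx .$$
We show below that $\mathcal E<\infty$, which justifies Fubini's theorem. For a Borel set $S\subset(-t,t)$, identity \eqref{exact} then gives
$$P(W\in S)\ge\int_{\mathbb R}E[\kappa(x,Y);\ |Y|<1,\ U_x\in S]\,dx\ge\int_S\phi(u-r)\,du-\mathcal E .$$
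Therefore the left side of \eqref{one} is at most $P(|r+G|\ge t)+\mathcal E$.

{\it The two error terms.} Put $w=|Z|-t$. Given $Z>t$, the variable $tw$ is stochastically smaller than a standard exponential variable. Hence
$$P(|r+G|\ge t)\le\bP(t)\big\{1+E[e^{rZ}\,|\,Z>t]\big\}\le\bP(t)\Big(1+\frac{e}{1-r/t}\Big)\le5\,\bP(t).$$
If $|Y|\ge1$, then $0\le|Y|-1\le rw$. So $|\cos(\pi Y/2)|\le\pi rw/2$ and $e^{xY}/\cosh x\le2e^{rw|x|}$, which give $|\kappa(x,Y)|\le rw\,e^{rw|x|}$. By symmetry in the signs of $x$ and $Z$,
$$\mathcal E\le4\,\bP(t)\,E\Big[\int_0^\infty rw\,e^{rwx}\,1\{U_x<t\}\,dx\ \Big|\ Z>t\Big].$$
For $Z=t+w$, the inequality $U_x<t$ is equivalent to $we^{2x}+2Z'e^x-(w+2t)<0$. It implies
$$e^x\le1+\Delta/w,\qquad\Delta=2\max(-Z',0)+\sqrt{2tw}.$$
The inner integral is thus at most $(1+\Delta/w)^{rw}-1\le e^{\Delta/2}-1$. Since $\sqrt{2tw}\le tw+1/2$,
$$E[e^{\Delta/2}\,|\,Z>t]\le(\tfrac12+e^{1/2})\cdot2e^{1/4}<6 .$$
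So $\mathcal E\le20\,\bP(t)$, and \eqref{one} follows.

{\it All subjects.} Condition on the array $(b_i,\theta_i)_{i\le n}$, and let $\lambda$ be the sum of the conditional probabilities of the events $|Y_i|>\tau$. The subjects are conditionally independent. By \eqref{one}, the conditional total variation distance is at most
$$\min(1,44\lambda)\le\frac{45\lambda}{1+\lambda}\le45(1-e^{-\lambda})\le45\,P\Big(\max_i|Y_i|>\tau\ \Big|\ (b_i,\theta_i)_{i\le n}\Big).$$
Taking expectations completes the proof. $\Box$

\bigskip
\noindent{\it Proof of Lemma 3.2.} We use a change of measure of the kind used for strong converses by Tyagi and Watanabe (2020). Draw labels $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,m\}$, and draw the parameter of subject $i$ from $\Pi_{J_i}$. Write $O_i=(Z_i,Y_i)$. Fix a kernel for the whole sample, and let $V_i$ be the first coordinate of its $i$-th output. Let $\mathbb P$ be the law of $(J,O,V)$. Let $\mathbb Q$ be the product law of $(J,V)$ under which $V_i\sim Q_{J_i}$.

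Put $\eta=1-\TV(\mathbb P_{JV},\mathbb Q)$. By convexity, the worst-case error of the kernel is at least $1-\eta$. We may assume $\eta>0$. Let $h(J,V)\in[0,1]$ be the density of the minimum $\mathbb P_{JV}\wedge\mathbb Q$ with respect to $\mathbb P_{JV}$, and define the probability $d\widetilde{\mathbb P}=\eta^{-1}h\,d\mathbb P$. Then $\widetilde{\mathbb P}\le\mathbb P/\eta$ and $\widetilde{\mathbb P}_{JV}\le\mathbb Q/\eta$. As $\mathbb Q$ is a product,
$$\sum_i\KL(\widetilde{\mathbb P}_{J_iV_i}\,\|\,\mathbb Q_{J_iV_i})\le\KL(\widetilde{\mathbb P}_{JV}\,\|\,\mathbb Q)\le\log(1/\eta).$$
Under $\mathbb P$ the $O_i$ are independent. Also, given $(O,V)$, the $J_i$ are independent with laws $\mathbb P_{J_i|O_i}$. Let $\cK_i=\widetilde{\mathbb P}_{V_i|O_i}$. The chain rule and the convexity of $\KL$ give
\begin{align*}
\log(1/\eta)&\ge\KL(\widetilde{\mathbb P}_O\,\|\,\mathbb P_O)+\widetilde E\,\KL\Big(\widetilde{\mathbb P}_{J|O,V}\,\Big\|\,\bigotimes_i\mathbb P_{J_i|O_i}\Big)\\
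&\ge\sum_i\Big\{\KL(\widetilde{\mathbb P}_{O_i}\,\|\,\mathbb P_{O_i})+\widetilde E\,\KL(\widetilde{\mathbb P}_{J_i|O_i,V_i}\,\|\,\mathbb P_{J_i|O_i})\Big\}\\
&=\sum_i\KL(\widetilde{\mathbb P}_{J_iO_iV_i}\,\|\,\mathbb P_{J_iO_i}\otimes\cK_i).
\end{align*}
For some $i$, the $i$-th terms of the two displays add up to at most $2\log(1/\eta)/n$. By Pinsker's inequality and the triangle inequality,
$$\frac\gamma m\le\frac1m\sum_j\TV(\cK_iP_j,Q_j)\le\sqrt{\frac{2\log(1/\eta)}n}.$$
This is the assertion. The proof does not use the form of the parameter set, so it applies to $\delta_n^{\sigma,R}$ as well. $\Box$

\bigskip
In the lower bounds below, $\cK$ is an arbitrary kernel for one subject, $V$ is its output, and $\gamma=\sum_j\TV(\cK P_j,Q_j)$. We write ${\bf e}_1=(1,0,\dots,0)^T$.

\bigskip
\noindent{\it Proof of Theorem 3.3.} For $Z\sim N(0,I_d)$ and parameters in $\Theta_n(M)$,
\begin{equation}\label{tail}
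P\Big(\max_i|Y_i|>\lambda M\Big)\le2n\,\bP\big(\lambda\sqrt{2\log n}\big)\qquad(\lambda\ge1).
\end{equation}
This tends to $0$ for $\lambda=1$, so Theorem 3.1 gives $\delta_n(M)\to0$. The other limit in (1) is the case $\rho=1$ of (2).

To prove (2), scale so that $M=1$ and $\tau=(1-\varepsilon)/\rho$. The monotone coupling maximizes covariance and $G$ is symmetric. Hence $|E[Z^{(1)}G]|\le\rho$ for every coupling of $Z^{(1)}$ and $G$. Put $\mu^2=E(Z^{(1)})^2$.

Choose an even $C^2$ density $f$, supported in $[-1+\varepsilon/2,1-\varepsilon/2]$ and non-increasing on $[0,\infty)$, with $2f(0)<1/(1-\varepsilon)$. Then $2f(0)\rho<1/\tau$. Also $-f'=f(0)(f_+-f_-)$ for probability densities $f_+$ and $f_-$ on the two halves of the support. Let $\psi(u)$ be $u$ truncated to $[-L,L]$, and put $\rho_L=\rho+\mu\{E(G-\psi(G))^2\}^{1/2}$. Fix $L$ so large that
\begin{equation}\label{gap}
2f(0)\rho_L<P(|G|<L)/\tau .
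\end{equation}

Let $r=1/\log n$. We use four priors, indexed by $1,0,+,-$. The first has $b\sim f$ and $\theta=r{\bf e}_1$. The other three have $\theta=0$ and $b\sim f$, $f_+$, $f_-$, respectively. For large $n$ they are supported in $\Theta_n(1)$. Write $\Psi=\psi(V/\tau)$ and $g(z,y)=E[\Psi\,|\,Z=z,Y=y]$. Comparison with the target laws gives
$$E_1\Psi-E_0\Psi\ge\frac r\tau P(|G|<L)-O(r^2)-2L\gamma .$$
On the other hand, Taylor's formula in $L^1$ gives
\begin{align*}
E_1\Psi-E_0\Psi&=E\int g(Z,y)\{f(y-rZ^{(1)})-f(y)\}\,dy\\
&=rf(0)\big\{E_+[Z^{(1)}\Psi]-E_-[Z^{(1)}\Psi]\big\}+O(r^2),
\end{align*}
uniformly in $\cK$ and $d$. Under the priors $\pm$, the variable $V/\tau$ can be coupled with $G$ so that they differ with probability at most $\gamma$. Hence $|E_\pm[Z^{(1)}\Psi]|\le\rho_L+2L\mu\sqrt\gamma$. Combining these bounds,
$$r\big\{P(|G|<L)/\tau-2f(0)\rho_L\big\}\le2L\gamma+O(r\sqrt\gamma+r^2).$$
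By \eqref{gap}, $\gamma\ge cr$ for large $n$, with $c>0$ independent of $\cK$ and $d$. As $nr^2\to\infty$, Lemma 3.2 applies. $\Box$

\bigskip
\noindent{\it Proof of Theorem 3.4.} Each $Y_i$ is centered normal with variance at most $s^2$, so the first limit follows from Theorem 3.1.

For the second limit, we imitate a wide baseline by a signed combination of normal laws. Put
$$p=\Big\lfloor\frac{\log n}{3\log(4es^2/R^2)}\Big\rfloor,\qquad r_j^2=\frac{jR^2}{4p},\qquad v_j=\frac{\sigma^2}2+r_j^2\quad(1\le j\le p).$$
By monotonicity it suffices to treat $\tau=s\sqrt p/10$. Let $S=\sum_jv_j\eta_j$, where the $\eta_j$ are independent standard exponential variables. By concavity of the square root,
$$E\sqrt S\ge\frac{\sqrt\pi}2\Big(\sum_jv_j\Big)^{1/2}\ge\frac{\sqrt\pi}2\Big(\frac{ps^2}8\Big)^{1/2}\ge3\tau .$$
Partial fractions give $P(S>x)=\sum_jc_je^{-x/v_j}$, with $c_j=\prod_{l\ne j}v_j/(v_j-v_l)$. Let $\phi_v$ be the $N(0,v)$ density. Then
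$$f(y)=\frac{P(S>y^2/2)}{2E\sqrt{2S}}=\sum_ja_j\phi_{v_j}(y),\qquad a_j=\frac{c_j\sqrt{2\pi v_j}}{2E\sqrt{2S}},$$
is an even unimodal probability density. So $\sum_ja_j=1$ and $\int|f'|=2f(0)=1/E\sqrt{2S}$. Since $S\ge v_j\eta_j$, we have $|a_j|\le|c_j|$. Since $v_j\le s^2/2$,
$$a_*:=\sum_j|a_j|\le\sum_{j=1}^p\frac{(2ps^2/R^2)^{p-1}}{(j-1)!\,(p-j)!}=\frac{(4ps^2/R^2)^{p-1}}{(p-1)!}\le\Big(\frac{4es^2}{R^2}\Big)^p\le n^{1/3}.$$

Let $r=R/2$. We use $2p$ priors, indexed by $j\le p$ and $x\in\{0,r\}$. The prior $(j,x)$ has $\theta^{(1)}=x$. Its other coordinates are i.i.d.\ $N(0,r_j^2/(d-1))$, conditioned on having sum of squares at most $R^2/2$. Put $\omega=e^{-(d-1)/11}$ and $\nu=\sum_{l\ge2}(Z^{(l)})^2/(d-1)$. By Chernoff's bound, the conditioning changes each probability by at most $\omega$, and $P(\nu\notin[1/2,2])\le2\omega$.

Without the conditioning, $Y-xZ^{(1)}$ is, given $Z$, centered normal with variance $\sigma^2+\nu r_j^2=\nu v_j+\sigma^2(1-\nu/2)$. For $\nu\in[1/2,2]$, the function $f_\nu=\sum_ja_j\phi_{\sigma^2+\nu r_j^2}$ is therefore $f$ dilated by $\sqrt\nu$ and convolved with a normal law. Hence
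$$\int|f_\nu'|\le1/E\sqrt S\le1/(3\tau).$$
A shift by $rZ^{(1)}$ thus moves the density $f_\nu$ by at most $r|Z^{(1)}|/(6\tau)$ in total variation. It follows that
$$\sum_ja_j\big\{P_{j,r}(V>r/2)-P_{j,0}(V>r/2)\big\}\le\frac r{6\tau}+4a_*\omega .$$
Under the target laws, every difference in braces equals $2\Phi(r/(2\tau))-1$, which is at least $r/(3\tau)$ for large $n$. The left side is therefore at least $r/(3\tau)-a_*\gamma$, and
$$\gamma\ge\frac{r}{6\tau}\,n^{-1/3}-4\omega .$$
For $d\ge4\log n$ we have $\omega=O(n^{-4/11})$. So $n\gamma^2/p^2\ge n^{1/3-o(1)}$, and Lemma 3.2 applies. $\Box$

\bigskip
\noindent{\it Proof of Theorem 3.5.} Scale so that $M=1$, and let $n$ be so large that $q\le T^2$.

{\it The steps are well defined.} In case (b), suitably normalized orthogonal polynomials of $F$ of degrees $1,\dots,K-1$, set to zero off the support, satisfy \eqref{pl}. In case (a), suppose $F\ge\lambda F_0$, where $F_0$ is uniform on $[z_0-h,z_0+h]$. Let $\mathsf P_\ell$ be the Legendre polynomial, so that $|\mathsf P_\ell|\le1$ on $[-1,1]$. Its leading coefficient is at most $2^\ell$, and hence
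$$m_\ell:=\int z^\ell\,\mathsf P_\ell\Big(\frac{z-z_0}h\Big)dF_0(z)\ge\frac{h^\ell}{(2\ell+1)2^\ell}\ge\Big(\frac h6\Big)^\ell .$$
Then $p_\ell(z)=m_\ell^{-1}\mathsf P_\ell((z-z_0)/h)\,(dF_0/dF)(z)$ satisfies \eqref{pl} with $D=6/(\lambda h)$.

The density in Step 1 equals $(2\pi)^{-1}e^{y\cos\varphi}\cos(y\sin\varphi)$. It is positive for $|y|\le1$ and integrates to $1$ by the mean value property. Minkowski's inequality gives $|H_\ell(u)|\le(|u|+\sqrt\ell)^\ell$, so $|g_\ell|\le2(2T)^\ell$ for $\ell\le q$. For $\tau\ge30DT$, the expression in braces in \eqref{coord} is thus at least $1-4\sum_{\ell\ge1}5^{-\ell}=0$. Since $Eg_\ell(G)=0$, \eqref{coord} is a probability density.

{\it Upper bounds.} Fix one subject and put $x=\theta/\tau$, so that
$$\|x\|\le\frac1{\tau\sqrt{2\log n}}\le\frac1{30T}.$$
Suppose first that the formula of Step 1 is used for every $y$, as a signed density. Write $\zeta=e^{\ii\varphi}$. By independence of the coordinates of $Z$, the resulting signed law of $W/\tau$ has the following density with respect to $N(0,I_d)$:
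$$\mathrm{Re}\ \frac1{2\pi}\int_0^{2\pi}e^{\zeta b/3}\prod_{j=1}^dh_j(\zeta)\,d\varphi,$$
where
$$h_j(\zeta)=\int e^{\zeta\theta^{(j)}z/3}\Big\{1+\sum_{\ell=1}^q\Big(\frac3\tau\Big)^\ell(\zeta^\ell+\zeta^{-\ell})\,p_\ell(z)g_\ell(u_j)\Big\}dF(z).$$
By \eqref{pl}, $\int e^{az}p_\ell(z)\,dF(z)=a^\ell/\ell!+O(a^{\ell+1})$ as $a\to0$. Hence $h_j$ extends to an entire function, with
$$h_j(0)=L_j(u_j):=1+\sum_{\ell=1}^q\frac{x_j^\ell}{\ell!}\,g_\ell(u_j).$$
By the mean value property, the density above is exactly $\prod_jL_j(u_j)$. Also $|L_j-1|\le2(e^{1/15}-1)<1/2$, so each $L_j\phi$ is a probability density.

The true law of $W/\tau$ is within total variation distance $E[e^{|y|};|y|>1]$ of this product law. Hoeffding's bounds give $Ee^{2|y|}=O(1)$ and
$$P(|y|>1)\le P(|Z^T\theta|>2)\le2n^{-4},$$
uniformly in $d$. By the Cauchy--Schwarz inequality, the distance is $O(n^{-2})$ for one subject and $O(n^{-1})$ for the sample.

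It remains to compare $L_j$ with $\Lambda_j(u)=e^{x_ju-x_j^2/2}=\sum_{\ell\ge0}x_j^\ell H_\ell(u)/\ell!$. Norms of functions are taken under $\phi$. The function $H_\ell-g_\ell$ is $H_\ell1\{|u|>T\}$ minus its mean. The hypercontractive bound $\|H_\ell\|_4\le3^{\ell/2}\sqrt{\ell!}$ and $P(|G|>T)\le n^{-4}$ give $\|H_\ell-g_\ell\|_2\le3^{\ell/2}\sqrt{\ell!}/n$. Therefore
$$\|\Lambda_j-L_j\|_2\le3|x_j|/n+|x_j|^{q+1}.$$
Since $\KL$ is at most the $\chi^2$ divergence and $L_j\ge1/2$,
$$\KL(\Lambda_j\phi\,\|\,L_j\phi)\le36x_j^2/n^2+4|x_j|^{2q+2}.$$
The sum over all coordinates and subjects is at most
$$36/n+4n\big(\tau\sqrt{2\log n}\big)^{-(2q+2)}.$$
In case (a) this tends to $0$ for $\tau=30DT$. In case (b) we have $2q+2=2K$. If $\tau_n/\tau_n^*\to\infty$, the bound tends to $0$, and $\tau_n\ge30DT$ for large $n$. Pinsker's inequality gives both upper bounds.

{\it Lower bound in (1).} Put $r=1/\log n$, $\tau=\frac14\sqrt{\log n}$ and $u=3\tau$. Let $\Pi_1$ have $\theta=r{\bf e}_1$ and $b$ uniform on $[-\frac12,\frac12]$. Let $\Pi_2$ have $\theta=0$ and $b$ uniform on $[-\frac12-r,\frac12+r]$. Since $|Z^{(1)}|\le1$, we have $P_1\le(1+2r)P_2$, and every kernel preserves this inequality. For large $n$, the event $V>\tau u$ gives
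$$(1+2r)\bP(u)+2\gamma\ge\bP(u-r/\tau)\ge\bP(u)+\frac r\tau\phi(u)\ge(1+3r)\bP(u).$$
So $\gamma\ge r\bP(u)/2=n^{-9/32+o(1)}$, and Lemma 3.2 applies.

{\it Lower bound in (2).} We use the switching construction of discrete tomography. Let $z_1,\dots,z_K$ be the support points, and put $h=1/\{K(1+\sqrt{2\log n})\}$. For $S\subset\{1,\dots,K\}$, take
$$\theta=h|S|\,{\bf e}_1,\qquad b=-h\sum_{j\in S}z_j .$$
These parameters lie in $\Theta_n(1)$. Let $S$ be uniform over the subsets of even size under $\Pi_1$, and of odd size under $\Pi_2$. If $Z^{(1)}=z_l$, then $Y=h\sum_{j\in S}(z_l-z_j)$ does not change when $l$ is added to or removed from $S$. Hence $P_1=P_2$ and
$$\gamma\ge\TV(Q_1,Q_2)\ge\frac12\Big|\int e^{\ii v/\tau}\,d(Q_1-Q_2)(v)\Big|=2^{-K}e^{-1/2}\,|1-e^{\ii h/\tau}|^K .$$
By monotonicity we may assume $\tau\ge1$, and then $\gamma\ge c_K(h/\tau)^K$. Thus $n\gamma^2\to\infty$ when $\tau_n/\tau_n^*\to0$, and Lemma 3.2 applies. $\Box$

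\bigskip
\noindent{\it Proof of Corollary 3.6.} Scale so that $M=1$. The constants $c$ and $C$ depend only on $k$.

{\it Upper bound.} Theorem 1.1 of Doss et al.\ (2023) gives the following. From $n\ge d$ independent observations of $\Gamma*N(0,I_d)$, where $\Gamma$ has at most $k$ atoms, all in the unit ball, one can compute $\widehat\Gamma$ with
$$E\,\mathcal W_1(\widehat\Gamma,\Gamma)\le C\{(d/n)^{1/4}+n^{-1/(4k-2)}\}.$$
Projecting the atoms of $\widehat\Gamma$ onto the unit ball does not increase the loss, and makes it at most $2$. By Theorem 3.1 and \eqref{tail} with $\tau=\lambda=2$, the vectors $W_i/2$ are jointly within total variation distance $45n^{-3}$ of such a sample, with the atoms of $\Gamma$ halved. The upper bound follows.

{\it Lower bound, second term.} Put $q=2k-1$. Let $b$ be independent of $\theta$, with density $f(y)\propto(1/4-y^2)_+^{2q}$. Writing $x=1/2-|y|$, we have $f(y)\asymp x_+^{2q}$ and $|f^{(j)}(y)|\le Cx_+^{2q-j}$ for $j\le q$. Let $\mathsf H$ denote the Hellinger distance.

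Let $\mu,\mu'$ be laws on $[-a,a]$ whose moments of order less than $q$ agree. Where $x\ge2a$, Taylor's formula gives $|f*\mu-f*\mu'|\le Ca^qx^q$, while $f*\mu\ge cx^{2q}$. The set $x<2a$ has probability at most $Ca^{2q}$ under both densities. Hence
\begin{equation}\label{hel}
\mathsf H^2(f*\mu,f*\mu')\le Ca^{2q}.
\end{equation}
Let $\Gamma$ and $\Gamma'$ be the laws of $h|S|{\bf e}_1$, where $S$ is a uniform subset of $\{1,\dots,q\}$ of even and of odd size, respectively. Each has $k$ atoms, their moments of order less than $q$ agree, and $\mathcal W_1(\Gamma,\Gamma')\ge h$. Apply \eqref{hel} given $Z$, with $a=qh|Z^{(1)}|$. The two laws of $(Z,Y)$ then have squared Hellinger distance at most $Ch^{2q}$. Take $h=cn^{-1/(2q)}$ with $c$ small, so that the parameters lie in $\Theta_n(1)$. The two-point method (Tsybakov, 2009, Chapter 2) gives a lower bound of order $n^{-1/(4k-2)}$.

{\it Lower bound, first term.} We may assume $d\ge2$, since otherwise the second term dominates. Put $f_a(y)=\{f(y-a)+f(y+a)\}/2$. Where $x\ge2|a|$, we have $(\partial_af_a)^2/f_a\le Ca^2x^{2q-4}$. By the Cauchy--Schwarz inequality, the integral of $(\partial_af_a)^2/f_a$ over $x<2|a|$ is at most
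$$\int_{x<3|a|}\frac{(f')^2}f\le C\min(1,|a|^{2q-1})\le Ca^2 .$$
So the Fisher information of the family $f_a$ is at most $Ca^2$. Integrating its square root between $|a|$ and $|a'|$ gives $\mathsf H(f_a,f_{a'})\le C|a^2-a'^2|$.

For $\omega\in\{-1,1\}^{d-1}$, let $\Gamma_\omega$ be uniform on the two points $\pm\vartheta_\omega$, where $\vartheta_\omega=h(1,\omega^T/\sqrt d)^T$. If $\omega$ and $\omega'$ differ in $j$ places, then
$$\mathcal W_1(\Gamma_\omega,\Gamma_{\omega'})=2h\sqrt{j/d}\ge2hj/d .$$
For $j=1$, the squared Hellinger distance between the laws of $(Z,Y)$ is at most
$$C\,E\big\{(Z^T\vartheta_\omega)^2-(Z^T\vartheta_{\omega'})^2\big\}^2\le Ch^4/d .$$
Take $h=c(d/n)^{1/4}$ with $c$ small. The parameters lie in $\Theta_n(1)$ because $d\le n/\log^2n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $(d/n)^{1/4}$. $\Box$

\end{document}
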